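\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{proc}{Step}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}_\lambda}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\bT}{\widehat{\beta}_{\mathtt{TIVW}}}
\newcommand{\VT}{\mathsf{V}_{\mathtt{TIVW}}}
\newcommand{\hVT}{\widehat{\mathsf{V}}_{\mathtt{TIVW}}}
\newcommand{\toP}{\overset{\mathrm{p}}{\to}}
\newcommand{\toD}{\overset{\mathcal{D}}{\to}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Breaking the Winner's Curse in Mendelian Randomization with Little or No Rerandomization: A Rate-Optimal Tapered Estimator}
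\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The rerandomized inverse variance weighted estimator of Ma, Wang and Wu removes the winner's curse from two-sample Mendelian randomization by adding noise of a fixed size $\eta>0$ to the $z$-scores before comparing them with a cutoff $\lambda$. We determine what this noise buys. For every $\eta\ge0$, including ordinary hard thresholding, we construct a closed-form estimator that uses only the selected variants and is asymptotically normal conditional on selection. Let $p_\lambda$ be the number of selected instruments, $\kappa_\lambda$ their average strength, and $\ell\asymp\min\{1+\lambda,1/\eta\}$. For a fixed nonzero causal effect and no dominant instrument, it suffices that $p_\lambda\kappa_\lambda/\ell^2\to\infty$ and $\kappa_\lambda\sqrt{p_\lambda}/\ell\to\infty$. If either condition fails, no estimator is uniformly consistent conditional on selection. Matching lower bounds show that the rate of the estimator is also optimal. Under the conditions of the original theorem, it attains the variance of a three-sample design without any randomization.
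\end{abstract}

\section{Introduction}

\subsection{Motivation}

Two-sample Mendelian randomization (MR) estimates a causal effect from the associations of genetic variants (SNPs) with an exposure and with an outcome. Instruments are usually the SNPs whose exposure $z$-scores exceed a cutoff $\lambda$. Reusing those $z$-scores for estimation causes the winner's curse.

Ma, Wang and Wu \cite{MWW} resolve this problem by adding Gaussian noise of standard deviation $\eta$ before selection and then Rao--Blackwellizing. Write $p_\lambda$ for the number of selected SNPs and $\kappa_\lambda$ for their mean squared standardized effect. Their Theorem 1 states that the resulting rerandomized inverse variance weighted (RIVW) estimator is asymptotically normal given the selected set. It requires $\lambda\to\infty$, $p_\lambda\to\infty$, $\kappa_\lambda/\lambda^2\to\infty$ and the absence of a dominant instrument. The strongest subsequent result known to us is Theorem 1 of Liu et al.\ \cite{Liu}. It drops $\lambda\to\infty$, allows sample overlap, and weakens the strength condition to $\kappa_\lambda\sqrt{p_\lambda}\to\infty$.

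Both theorems keep $\eta$ bounded away from zero. They therefore exclude the most common design, in which the instruments are the significant SNPs of a published study. Rerandomization cannot even be carried out on such a list, because it needs the $z$-scores below the cutoff. This leaves two questions. Does the theorem survive when the noise is small or absent? If so, what does removing the noise cost?

\subsection{Our contributions}

We answer both questions. The answer is governed by the factor
\begin{equation}\label{eq:ell}
\ell=\{\eta^2+(1+\lambda)^{-2}\}^{-1/2}\asymp\min\{1+\lambda,\,1/\eta\}.
\end{equation}
In the worst case, selection is as costly as multiplying the exposure standard errors by $\ell$.

On the methodological side, we introduce a tapered IVW (TIVW) estimator (Section \ref{sec:est}). It downweights SNPs that barely pass the cutoff, in a way that keeps the estimating equation exactly unbiased after selection. When $\eta=0$ it is a deterministic function of the significant SNPs alone.

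On the theoretical side, we prove conditional asymptotic normality and consistent variance estimation for all $\lambda\ge0$ and all bounded $\eta\ge0$ (Theorems \ref{thm:clt} and \ref{thm:var}). We then prove that the strength conditions and the rate cannot be improved by any estimator (Theorems \ref{thm:rate} and \ref{thm:lower}, Corollary \ref{cor:sharp}). The table summarizes the comparison for a fixed nonzero causal effect.

\begin{center}
\begin{tabular}{llll}
\toprule
 & Noise level & Strength condition & Converse\\
\midrule
Ma, Wang and Wu \cite{MWW} & $\eta\asymp1$ & $\kappa_\lambda\gg\lambda^2$ & none\\
Liu et al.\ \cite{Liu} & $\eta\asymp1$ & $\kappa_\lambda\sqrt{p_\lambda}\gg1$ & none\\
This paper & $0\le\eta\lesssim1$ & $\kappa_\lambda\sqrt{p_\lambda}\gg\ell$ and $p_\lambda\kappa_\lambda\gg\ell^2$ & all estimators\\
\bottomrule
\end{tabular}
\end{center}

On the practical side, randomization turns out to be unnecessary in the regime of \cite{MWW}. There TIVW with $\eta=0$ is asymptotically at least as precise as RIVW (Corollary \ref{cor:oracle}). For weaker instruments, a fixed amount of noise improves the minimax error by a factor of order $\lambda$, and no more.

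\subsection{Existing literature}

Without selection, the debiased IVW estimator \cite{Ye} and the profile score estimator \cite{Zhao} handle many weak instruments. Mikusheva and Sun \cite{MS} show that total strength must then exceed the square root of the number of instruments. Our lower bound extends this phenomenon to selected data. The estimators of \cite{Hu,MK} correct for hard thresholding under parametric models for the SNP effects, whereas we treat the effects as arbitrary fixed numbers. Rerandomization is extended to invalid instruments in \cite{Xie}.

Several of our ingredients are known. The information left after selection, and its increase under randomization, are studied in \cite{FST,TT}. The split of a randomized $z$-score into two independent parts is used in \cite{TT,MWW}. Applying Stein's identity \cite{Stein} with a weight that vanishes on a boundary is the device of generalized score matching \cite{Hyv,YDS}. Our tapered moments have the same algebraic form as those of the smoothed RIVW estimator of \cite{MWW}, with a taper in place of the selection probability. We combine them as in orthogonal regression \cite{Fuller,Zhao}. The lower bounds use standard two-point and mixture arguments \cite{Tsy}. What we add is a taper whose mean matches the unknown post-selection information of each SNP, and the sharp theory that follows from it.

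\subsection{Two-sample MR with summary data framework}

For $j=1,\dots,p$, we observe estimates $\widehat\gamma_j$ and $\widehat\Gamma_j$ of the SNP--exposure and SNP--outcome associations, with known standard errors $\sigma_{X_j}$ and $\sigma_{Y_j}$. The causal effect is $\beta$. Put
\[
x_j=\widehat\gamma_j/\sigma_{X_j},\qquad y_j=\widehat\Gamma_j/\sigma_{Y_j},\qquad \mu_j=\gamma_j/\sigma_{X_j},\qquad \tau_j=\sigma_{X_j}/\sigma_{Y_j}.
\]
With independent standard normal variables $Z_j$, the selected set is
\[
\cS=\{j:|x_j+\eta Z_j|>\lambda\},\qquad p_\lambda=|\cS|,\qquad \kappa_\lambda=\frac1{p_\lambda}\sum_{j\in\cS}\mu_j^2 .
\]
This is the rule of \cite{MWW} when $\eta>0$, and hard thresholding when $\eta=0$.

\begin{assumption}[Measurement error model]\label{as:model}
The variables $x_j\sim\cN(\mu_j,1)$, $y_j\sim\cN(\beta\tau_j\mu_j,1)$ and $Z_j$, $j\le p$, are mutually independent. For a constant $B\ge1$, we have $B^{-1}\le\tau_j\le B$, $|\beta|\le B$ and $0\le\eta\le B$. The cutoff $\lambda\ge0$ is arbitrary.
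\end{assumption}

Throughout, $c$, $C$ and the constants implicit in $\lesssim$ and $\asymp$ depend only on $B$. We write $\phi$ and $\overline\Phi$ for the standard normal density and upper tail.

\section{Winner's curse}\label{sec:curse}

RIVW rests on an estimator of $\mu_j$ that is unbiased given selection. No such estimator exists when $\eta=0$ and $\lambda>0$. Indeed,
\[
\mu\,\Prob_\mu(|x|>\lambda)=\int_{|x|>\lambda}x\,\phi(x-\mu)\,dx-\phi(\lambda-\mu)+\phi(\lambda+\mu),
\]
so by uniqueness of Laplace transforms an unbiased estimator would have to contain point masses at $\pm\lambda$.

Selection also destroys information. If $|\mu|$ is well below $\lambda$, a significant $z$-score exceeds the cutoff by a nearly exponential amount with mean $1/(\lambda-|\mu|)$. This amount says little about $\mu$. To quantify the loss, define
\[
v(\mu)=\eta^2+\frac1{\{1+(\lambda-|\mu|)_+\}^2},\qquad v_j=v(\mu_j).
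\]

\begin{lem}[Information after selection]\label{lem:info}
Under Assumption \ref{as:model}, if $|\mu_j|\ge1$, the Fisher information for $\mu_j$ in $(x_j,Z_j)$ given $j\in\cS$ is of order $v_j$.
\end{lem}

The smallest value of $v$ is $v(0)=\ell^{-2}$, which explains \eqref{eq:ell}. The lemma suggests weighting SNP $j$ by $v_j$. These weights are unknown, and under hard thresholding they vary by a factor of order $\lambda^2$.

\section{Tapered IVW estimator}\label{sec:est}

\subsection{Winner's curse removal}

We do not try to estimate $\mu_j$ without bias. We estimate $1$, $\mu_j$ and $\mu_j^2$, each multiplied by the same unknown weight.

\begin{proc}[Separating the selection statistic]
Let $q=(1+\eta^2)^{-1/2}$ and $L=q\lambda$. For $j\in\cS$, compute
\[
u_j=q(x_j+\eta Z_j),\qquad w_j=q(\eta x_j-Z_j).
\]
\end{proc}

Before selection, $u_j\sim\cN(q\mu_j,1)$ and $w_j\sim\cN(\eta q\mu_j,1)$ are independent. SNP $j$ is selected exactly when $|u_j|>L$.

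\begin{proc}[Tapered moments]
Let $h(t)=3t^2-2t^3$ for $0\le t\le1$ and $h(t)=1$ for $t>1$. Let $H(u)=h(|u|-L)$. With $H$ and its derivatives evaluated at $u_j$, set
\begin{align*}
A_{0j}&=q^2(H+\eta^2),\\
A_{1j}&=q(u_jH-H'+\eta w_j),\\
A_{2j}&=(u_j^2-1)H-2u_jH'+H''+\mathbf 1_{\{\eta>0\}}(w_j^2-1).
\end{align*}
\end{proc}

When $\eta=0$, the $Z_j$ play no role. A SNP with $|x_j|>\lambda+1$ then contributes the usual debiased moments $1$, $x_j$ and $x_j^2-1$, and only borderline SNPs are modified.

The taper vanishes quadratically at the cutoff, which serves two purposes. It removes the boundary terms from two integrations by parts. It also makes $\E[A_{0j}\mid j\in\cS]$ comparable to $v_j$, so that each SNP receives the right weight automatically.

\subsection{Tapered IVW estimator}

Define
\[
Q^{xx}_j=\tau_j^2A_{2j},\qquad Q^{xy}_j=\tau_jA_{1j}y_j,\qquad Q^{yy}_j=A_{0j}(y_j^2-1),
\]
and drop the index $j$ to denote the sum over $\cS$. We will see that $Q^{xx}$, $Q^{xy}$ and $Q^{yy}$ have conditional means $J$, $\beta J$ and $\beta^2J$, where
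\[
J=\sum_{j\in\cS}\tau_j^2\mu_j^2\,\E[A_{0j}\mid\cS].
\]
Thus $Q^{xy}/Q^{xx}$ and $Q^{yy}/Q^{xy}$ both estimate $\beta$. The first ratio is the analogue of RIVW. The second can be far more accurate when $\ell|\beta|$ is large, because selection has degraded only the exposure data. We combine the two through
\[
\Psi_j(b)=(Q_j^{xy}-bQ_j^{xx})+\ell^2b\,(Q_j^{yy}-bQ_j^{xy}).
\]

\begin{proc}[Tapered IVW estimator]
With $\Delta=Q^{xx}-\ell^2Q^{yy}$, take the following root of $\sum_{j\in\cS}\Psi_j(b)=0$:
\[
\bT=\frac{2Q^{xy}}{\Delta+\sqrt{\Delta^2+4\ell^2(Q^{xy})^2}} .
\]
\end{proc}

\begin{proc}[Statistical inference]
Let
\[
\hVT=\frac{\sum_{j\in\cS}\Psi_j(\bT)^2}{\Delta^2+4\ell^2(Q^{xy})^2},
\]
and report the interval $\bT\pm\overline\Phi^{-1}(\alpha/2)\,\hVT^{1/2}$.
\end{proc}

\section{Theoretical investigations}

\subsection{Notation and assumptions}

All statements are conditional on $\cS$. Limits are taken along any sequence of parameters, tuning constants and selected sets that meets the hypotheses, with $B$ fixed. If the hypotheses hold only in probability, as in \cite{MWW}, the conclusions follow by passing to almost surely convergent subsequences. Proofs are in the Appendix.

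The relevant measure of strength is
\[
I_\lambda=\sum_{j\in\cS}v_j\mu_j^2\ \ge\ p_\lambda\kappa_\lambda/\ell^2 .
\]

\begin{assumption}[No dominant instrument]\label{as:dom}
For $r=1$ and $r=2$, $\ \max_{j\in\cS}v_j^r\mu_j^2\big/\sum_{j\in\cS}v_j^r\mu_j^2\to0$.
\end{assumption}

If $\eta$ is bounded away from zero, then $v_j\asymp1$. Assumption \ref{as:dom} is then the no-dominance condition of \cite{MWW,Liu}, namely
\begin{equation}\label{eq:dom}
\max_{j\in\cS}\mu_j^2\Big/\sum_{j\in\cS}\mu_j^2\to0 .
\end{equation}

\subsection{Properties of the tapered moments}

We write $\|\cdot\|_r$ for the conditional $L^r$ norm.

\begin{lem}[Tapered moments]\label{lem:mom}
Under Assumption \ref{as:model}, for a selected SNP (index omitted),
\[
A_1=\mu A_0+e_1,\qquad A_2=\mu^2A_0+2\mu e_1+e_2,\qquad \E e_1=\E e_2=0 .
\]
Moreover:
\begin{enumerate}
\item[(i)] $\E A_0\asymp\|A_0\|_4\asymp v$, $\ \|e_1\|_2\asymp\|e_1\|_4\asymp\sqrt v$, and $\|e_2\|_4\lesssim1\lesssim\|\mu e_1+e_2\|_2$;
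\item[(ii)] $\Prob(A_0\le\delta v)\lesssim\sqrt\delta$ for all $\delta>0$.
\end{enumerate}
\end{lem}

In particular $J\asymp I_\lambda$, and the normalized score $U_j=\Psi_j(\beta)/(1+\ell^2\beta^2)$ has conditional mean exactly zero.

\begin{lem}[Variance of the score]\label{lem:score}
Under Assumption \ref{as:model}, $\ \|U_j\|_2^2\asymp\|U_j\|_4^2\asymp\ell^{-2}+v_j\mu_j^2(v_j+\beta^2)$.
\end{lem}

\subsection{Properties of the TIVW estimator}

\begin{thm}[Asymptotic normality]\label{thm:clt}
Suppose that Assumptions \ref{as:model} and \ref{as:dom} hold, and that
\begin{equation}\label{eq:strength}
I_\lambda\to\infty,\qquad (1+\ell|\beta|)\,I_\lambda/\sqrt{p_\lambda}\to\infty .
\end{equation}
Then, conditional on $\cS$,
\[
\VT^{-1/2}(\bT-\beta)\toD\cN(0,1),
\]
where
\[
\VT=\frac{\sum_{j\in\cS}\Var[U_j\mid\cS]}{J^2}\asymp\frac{\sum_{j\in\cS}v_j\mu_j^2(v_j+\beta^2)+p_\lambda/\ell^2}{I_\lambda^2}\to0 .
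\]
In particular, \eqref{eq:strength} holds whenever $\varepsilon(p_\lambda,\kappa_\lambda,\beta)\to0$, where
\[
\varepsilon(k,\kappa,\beta)=\frac{\ell}{\sqrt{k\kappa}}+\frac{\ell^2}{(1+\ell|\beta|)\,\kappa\sqrt k}.
\]
\end{thm}

\begin{thm}[Consistent variance estimation]\label{thm:var}
Under the conditions of Theorem \ref{thm:clt}, $\hVT/\VT\toP1$.
\end{thm}

For fixed $\eta>0$, the condition $\varepsilon\to0$ is the condition $\kappa_\lambda\sqrt{p_\lambda}\to\infty$ of \cite{Liu}. For $\eta=0$, $\lambda\ge1$ and fixed $\beta\ne0$, it reads
\[
p_\lambda\kappa_\lambda/\lambda^2\to\infty,\qquad \kappa_\lambda\sqrt{p_\lambda}/\lambda\to\infty .
\]
So even without randomization, $\kappa_\lambda$ may tend to zero. At $\beta=0$, the last denominator becomes $\lambda^2$.

We next return to the regime of \cite{MWW}. The benchmark is the leading variance of IVW when the same instruments are chosen on an independent third sample:
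\[
\V_*=\frac{\sum_{j\in\cS}\tau_j^2\mu_j^2(1+\beta^2\tau_j^2)}{(\sum_{j\in\cS}\tau_j^2\mu_j^2)^2}.
\]

\begin{coro}[No cost for strong instruments]\label{cor:oracle}
Suppose that Assumption \ref{as:model} and \eqref{eq:dom} hold, and that $\kappa_\lambda/(1+\lambda)^2\to\infty$. Then, for any $\eta\in[0,B]$, Theorems \ref{thm:clt} and \ref{thm:var} apply and $\VT/\V_*\to1$. For fixed $\eta>0$, the variance $\V_{\mathtt{RIVW}}$ in Theorem 1 of \cite{MWW} satisfies $\liminf\V_{\mathtt{RIVW}}/\V_*\ge1$.
\end{coro}

\subsection{Optimality}

For effects bounded away from zero, the rate of convergence does not require Assumption \ref{as:dom}.

\begin{thm}[Rate of convergence]\label{thm:rate}
Suppose that Assumption \ref{as:model} holds, $|\beta|\ge1/B$, and
\[
r_\lambda=I_\lambda^{-1/2}+\sqrt{p_\lambda}/(\ell I_\lambda)\to0 .
\]
Then $\bT-\beta=O_{\mathrm p}(r_\lambda)$ conditional on $\cS$.
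\end{thm}

For the converse, fix a set $S$ of $k\ge1$ SNPs and a value $0<|\beta_0|\le B$. Write $\Prob^S_{\beta,\mu}$ for probability given $\cS=S$, and put $\bar\mu=\max\{4,(1+\lambda)/2\}$. For $\kappa>0$, define
\[
\Theta(\kappa)=\Big\{(\beta,\mu):\ \tfrac12\le\beta/\beta_0\le1,\ \ \frac1k\sum_{j\in S}\mu_j^2\ge\kappa\Big\}.
\]
An estimator $\widetilde\beta$ may be any function of $(x_j,y_j,Z_j)_{j\le p}$.

\begin{thm}[Lower bounds]\label{thm:lower}
Under Assumption \ref{as:model}, the following hold for every estimator $\widetilde\beta$.
\begin{enumerate}
\item[(i)] Let $\mu$ vanish outside $S$, and let its nonzero entries satisfy $|\mu_j|\ge1$. Put $\delta=c\min\{1,I_\lambda^{-1/2}\}$. At one of the two points $(\beta_0,\mu)$ and $(\beta_0/(1+\delta),(1+\delta)\mu)$,
\[
\Prob^S\big(|\widetilde\beta-\beta|\ge|\beta_0|\delta/4\big)\ge3/8 .
\]
\item[(ii)] If $\kappa\le\bar\mu^2$, then
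\[
\sup_{(\beta,\mu)\in\Theta(\kappa)}\Prob^S_{\beta,\mu}\Big(|\widetilde\beta-\beta|\ge c\,|\beta_0|\min\{1,\varepsilon(k,\kappa,\beta_0)\}\Big)\ge1/4 .
\]
\end{enumerate}
\end{thm}

If every selected SNP has $|\mu_j|\ge1$, then $p_\lambda\le\ell^2I_\lambda$ and $r_\lambda\le2I_\lambda^{-1/2}$. Part (i) then shows that TIVW is rate-optimal at each such configuration, even against estimators that know $\mu$ up to scale.

Part (ii) involves the same quantity $\varepsilon$ as Theorem \ref{thm:clt}, including its dependence on the causal effect. Unless $\varepsilon\to0$, no method can uniformly achieve a vanishing relative error.

\begin{coro}[Sharp threshold]\label{cor:sharp}
Fix $\beta_0\ne0$ and let $k\to\infty$. Conditional on $\cS=S$, an estimator that is uniformly consistent over $\Theta(\kappa)$ exists if and only if
\[
k\kappa/\ell^2\to\infty\qquad\text{and}\qquad\kappa\sqrt k/\ell\to\infty .
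\]
In that case TIVW is one. If in addition $\kappa\le\bar\mu^2$, the minimax rate is $\ell/\sqrt{k\kappa}+\ell/(\kappa\sqrt k)$, and TIVW attains it.
\end{coro}

These results give the scale $\lambda^2$ in the original theorem a precise meaning under hard thresholding. Let $\eta=0$ and $\lambda\ge1$. If $\kappa\ge2\lambda^2$, then $I_\lambda\ge k\kappa/2$, and TIVW has the three-sample rate $(k\kappa)^{-1/2}$. If $\kappa\le\lambda^2/4$, every estimator has worst-case error at least of order $\min\{1,\lambda(k\kappa)^{-1/2}\}$.

\section{Extension: balanced horizontal pleiotropy and sample overlap}

The moment $Q^{yy}$ relies on a known outcome variance, which pleiotropy violates. Omitting it gives an estimator that tolerates balanced pleiotropy and, as in \cite{Liu}, a known correlation $\rho\in(-1,1)$ between the two studies.

Replace the law of $y_j$ in Assumption \ref{as:model} by
\begin{equation}\label{eq:pleio}
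y_j=\beta\tau_j\mu_j+\rho(x_j-\mu_j)+\epsilon_j .
\end{equation}
Here the $\epsilon_j$ are independent of one another and of all $(x_i,Z_i)$, with $\E\epsilon_j=0$, $\E\epsilon_j^2\ge1/B$ and $\E|\epsilon_j|^3\le B$. Their laws are otherwise unknown. Define
\[
Q_j^\rho=\tau_j\{A_{1j}(y_j-\rho x_j)+\rho A_{2j}\},\qquad
\check\beta=\frac{Q^\rho}{Q^{xx}},\qquad
\check\V=\frac{\sum_{j\in\cS}(Q_j^\rho-\check\beta Q_j^{xx})^2}{(Q^{xx})^2}.
\]

\begin{thm}[Validity under pleiotropy and overlap]\label{thm:pleio}
Under \eqref{eq:pleio}, suppose that $I_\lambda/\sqrt{p_\lambda}\to\infty$ and
\[
\big(1+\max_{j\in\cS}v_j\mu_j^2\big)\Big/\sum_{j\in\cS}v_j^2\mu_j^2\to0 .
\]
Then, conditional on $\cS$, $\check\beta-\beta\toP0$ and $\check\V^{-1/2}(\check\beta-\beta)\toD\cN(0,1)$.
\end{thm}

For fixed $\eta>0$, these hypotheses reduce to \eqref{eq:dom} and $\kappa_\lambda\sqrt{p_\lambda}\to\infty$, as in \cite{Liu}. For every $\eta\ge0$, they hold under the conditions of Corollary \ref{cor:oracle}. We do not claim that they are sharp when $\ell\to\infty$.

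\section{Closing remarks}

Conditional asymptotic normality after instrument selection does not require rerandomization. What rerandomization does is lower the worst-case cost of selection from order $\lambda$ to order $\min\{\lambda,1/\eta\}$, and tapering attains this bound at every noise level.

The results have limits. Optimality is in rate, and we have not optimized the taper or studied finite-sample performance. The SNPs are independent, as in the main theorem of \cite{MWW}. The lower bounds concern inference conditional on selection, so they do not rule out gains from unselected SNPs that are known to be valid and informative.

\appendix
\section{Proofs}

We write $k=p_\lambda$ and $I=I_\lambda$. Sums run over $\cS$, and probabilities are conditional on $\cS$. Under this conditioning the SNPs remain independent, $u_j$ is truncated to $|u_j|>L$, and the laws of $w_j$ and $y_j$ are unchanged.

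\subsection{Preliminaries}

We have $v\lesssim1$ and $c\le\ell\le1+\lambda$. Considering $\lambda\le7$ and $\lambda>7$ separately gives
\begin{equation}\label{eq:low}
v(\mu)\le64\,\ell^{-2}\qquad\text{for }|\mu|\le\bar\mu .
\end{equation}
If $|\mu|>\bar\mu$, then $\ell\le2|\mu|$. Hence, for every $\mu$,
\begin{equation}\label{eq:key}
1\le\ell^2v\lesssim1+\mu^2v,\qquad\text{and so}\qquad v\le\ell^2v^2\lesssim\ell^{-2}+\mu^2v^2 .
\end{equation}
For the last inequality, the first gives $\ell^2v^2\lesssim v+\mu^2v^2$ and $v\lesssim\ell^{-2}+\mu^2v\ell^{-2}\le\ell^{-2}+\mu^2v^2$.

For $b\in\mathbb R$, let $T_b$ have density $\phi(t+b)/\overline\Phi(b)$ on $t>0$. Put $D_b=1+b_+$ and $b_-=\max\{-b,0\}$. Then, for $1\le r\le16$,
\begin{equation}\label{eq:over}
\text{the density of $T_b$ is at most }CD_b,\qquad \|T_b-b_-\|_r\lesssim D_b^{-1}.
\end{equation}
For $b\ge0$, this holds because Mills' ratio bounds the density by $CD_be^{-bt-t^2/2}\lesssim D_be^{-D_bt}$. For $b<0$, the variable $T_b+b$ is a standard normal conditioned on an event of probability at least $1/2$. From \eqref{eq:over} we get
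\begin{equation}\label{eq:over2}
\|T_b\wedge1\|_r\asymp D_b^{-1},\qquad \Var[T_b]\asymp D_b^{-2},\qquad \|T_b+b\|_r\lesssim D_b ,
\end{equation}
where the lower bounds come from the bound on the density.

For a single selected SNP we may take $\mu\ge0$, by symmetry. Put
\[
m=q\mu,\qquad z=u-m,\qquad z'=w-\eta m,\qquad t=|u|-L,\qquad s=\operatorname{sign}(u).
\]
Given $s$, the overshoot $t$ has the law of $T_b$ with $b=L-sm$, and $z=s(t+b)$. The sign $s=+1$ has probability at least $1/2$, and it has the smaller value of $D_b$. Call that value $D$. Since $q\asymp1$, we have $D^{-2}+\eta^2\asymp v$. We write $\E_+$ for expectation given $s=+1$.

\subsection{Proof of Lemma \ref{lem:info}}

Since $x=q(u+\eta w)$, the conditional density of $(u,w)$ has the exponential family form
\[
f_\mu=f_0\exp\{\mu x-\Lambda(\mu)\},\qquad\Lambda(0)=0 .
\]
Its Fisher information is $\Lambda''(\mu)=q^2(\Var[u]+\eta^2)$. By \eqref{eq:over2}, $\Var[u]\ge\frac12\Var[T_{L-m}]\gtrsim D^{-2}$, so $\Lambda''\gtrsim v$.

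For the upper bound, let $u_*=\max\{L,m\}$. By \eqref{eq:over}, $\E_+(u-u_*)^2\lesssim D^{-2}$, and $\E[(u-u_*)^2\mid s=-1]\lesssim(1+L+m)^2$. Also,
\[
\Prob(s=-1)\le\overline\Phi(L+m)/\overline\Phi(L-m).
\]
If $m\ge L$, this ratio is at most $2\overline\Phi(L+m)$, so the negative sign contributes $O(1)=O(v)$. If $m<L$, we bound the ratio by $e^{-2Lm}$, using $\phi(u+m)=\phi(u-m)e^{-2um}$. Thus
\[
\Lambda''(\mu)\lesssim v(\mu)+(1+\lambda)^2e^{-2q^2\lambda\mu}\qquad(\mu\ge0).
\]
For $\mu\ge1$, the second term is $O((1+\lambda)^{-2})=O(v)$. This proves the lemma, and also gives
\begin{equation}\label{eq:fisher}
\Lambda''(\mu)\lesssim v(\mu)\quad(|\mu|\ge1),\qquad\int_0^1r\Lambda''(r)\,dr\lesssim1 .
\end{equation}
\qed

\subsection{Proof of Lemma \ref{lem:mom}}

Let $g_1=zH-H'$ and $g_2=(z^2-1)H-2zH'+H''$. Substituting $u=m+z$ and $w=\eta m+z'$ gives the stated decompositions, with
\[
e_1=q(g_1+\eta z'),\qquad e_2=g_2+\mathbf 1_{\{\eta>0\}}(z'^2-1).
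\]
As functions of $u$, we have $g_1\phi(z)=-\{H\phi(z)\}'$ and $g_2\phi(z)=\{H\phi(z)\}''$. The function $H'$ is Lipschitz on each half-line, and $H=H'=0$ at $\pm L$. Integration by parts therefore gives, for every polynomial $P$,
\begin{equation}\label{eq:stein}
\E[g_1P(u)\mid s]=\E[HP'(u)\mid s],\qquad \E[g_2P(u)\mid s]=\E[HP''(u)\mid s].
\end{equation}
Taking $P=1$ shows that $\E e_1=\E e_2=0$.

(i) The taper satisfies
\[
(t\wedge1)^2\le H\le3(t\wedge1)^2,\qquad|H'|\le6(t\wedge1),\qquad|H''|\le6 .
\]
Apply \eqref{eq:over2} and H\"older's inequality for each sign. This gives $\|H\|_4\lesssim D^{-2}$, $\|g_1\|_4\lesssim D^{-1}$ and $\|g_2\|_4\lesssim1$. It also gives $\E H\ge\frac12\E_+H\gtrsim D^{-2}$. All the upper bounds follow, as does the lower bound on $\E A_0$.

For the other two lower bounds, let $u_0=\E_+[uH]/\E_+H$. By \eqref{eq:over} and Cauchy--Schwarz, $|u_0-u_*|\lesssim D^{-1}$. Hence $\E_+(u-u_0)^4\lesssim D^{-4}$. Using $P=u-u_0$ and $P=(u-u_0)^2$ in \eqref{eq:stein},
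\[
\E_+[g_1(u-u_0)]=\E_+H,\qquad \E_+[(\mu e_1+e_2)(u-u_0)^2]=2\E_+H .
\]
Cauchy--Schwarz now gives $\|g_1\|_2\gtrsim D^{-1}$ and $\|\mu e_1+e_2\|_2\gtrsim1$. Finally, $\E e_1^2=q^2(\E g_1^2+\eta^2)\gtrsim v$.

(ii) The density of $t$ is at most twice that of $T_{L-m}$, and hence at most $CD$. For $\delta$ below a constant, the event $A_0\le\delta v$ forces $t\le C\sqrt\delta/D$. For larger $\delta$ the claim is trivial. \qed

\subsection{Proof of Lemma \ref{lem:score}}

Let $\theta=\ell\beta$, and let $\epsilon=y-\beta\tau\mu$, which is standard normal and independent of $(u,w)$. Put $a_1=(1-\theta^2)/(1+\theta^2)$ and $a_2=\beta/(1+\theta^2)$, so that $a_1^2+4\ell^2a_2^2=1$. Substituting Lemma \ref{lem:mom} into $\Psi_j(\beta)$ gives
\begin{equation}\label{eq:U}
U_j=\tau(\mu A_0+a_1e_1)\epsilon+a_2\ell^2A_0(\epsilon^2-1)-\tau^2(\beta\mu e_1+a_2e_2).
\end{equation}
The three terms are centered and orthogonal. Let $\sigma=\|U_j\|_2$. We use Lemma \ref{lem:mom}(i) on each term in turn.
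\begin{itemize}
\item The first gives $\sigma\gtrsim\|\mu A_0+a_1e_1\|_2\ge|\mu|\E A_0\gtrsim|\mu|v$. The triangle inequality then gives $|a_1|\sqrt v\lesssim\sigma$.
\item The second gives $\sigma\gtrsim|a_2|\ell^2v\ge|a_2|$.
\item The third gives $|\beta\mu|\sqrt v\lesssim\sigma+|a_2|\lesssim\sigma$.
\end{itemize}
Conversely, $\|U_j\|_4$ is at most a constant times the sum of these quantities. Therefore
\[
\|U_j\|_2^2\asymp\|U_j\|_4^2\asymp\mu^2v(v+\beta^2)+a_1^2v+a_2^2\ell^4v^2 .
\]
By \eqref{eq:key} and $a_1^2+4\ell^2a_2^2=1$, the sum of the last two terms lies between $\ell^{-2}/4$ and $C(\ell^{-2}+\mu^2v^2)$. \qed

\subsection{An exact representation}

Introduce the complex numbers
\[
\zeta_j=Q_j^{xx}-\ell^2Q_j^{yy}+2i\ell Q_j^{xy},\qquad\xi_j=\zeta_j/(1+i\theta)^2 .
\]
Dropping the index again denotes the sum over $\cS$. Direct calculation and the half-angle formula give
\begin{equation}\label{eq:complex}
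2\ell\Psi_j(b)=\Im\{\zeta_j(1-i\ell b)^2\},\qquad
\Im\xi_j=\frac{2\ell U_j}{1+\theta^2},\qquad
\ell\bT=\tan\big(\tfrac12\arg\zeta\big).
\end{equation}
By Lemma \ref{lem:mom}, $\xi_j=\tau_j^2\mu_j^2A_{0j}+n_j$, where
\[
n_j=\frac{2\tau\mu(\tau e_1+i\ell A_0\epsilon)}{1+i\theta}+\frac{\tau^2e_2-\ell^2A_0(\epsilon^2-1)+2i\ell\tau e_1\epsilon}{(1+i\theta)^2}.
\]
The $n_j$ are independent and centered. Since $\ell^2v_j\ge1$, Lemma \ref{lem:mom}(i) gives
\begin{equation}\label{eq:n}
\E|n_j|^2\lesssim\frac{\ell^2\mu_j^2v_j^2}{1+\theta^2}+\frac{\ell^4v_j^2}{(1+\theta^2)^2}.
\end{equation}
Thus $\xi=\widetilde J+n$, where $\widetilde J=\sum\tau_j^2\mu_j^2A_{0j}\ge0$ has mean $J$.

Let $\chi=\arctan\theta$ and $\omega=\frac12\arg\xi$, with the principal argument. Then $\ell\bT=\tan(\chi+\omega)$ and $\tan\omega=\Im\xi/(|\xi|+\Re\xi)$. The addition formula for the tangent yields, almost surely,
\begin{equation}\label{eq:exact}
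\bT-\beta=\frac{2U}{|\xi|+\Re\xi-\theta\Im\xi}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:clt}}

Assumption \ref{as:dom} gives $k\to\infty$ and $\sum\mu_j^4v_j^2=o(I^2)$. Since $\Var[\widetilde J]\lesssim\sum\mu_j^4v_j^2$, we have $\widetilde J/J\toP1$. By \eqref{eq:n}, \eqref{eq:key} and \eqref{eq:strength},
\begin{equation}\label{eq:nsmall}
(1+\theta^2)\sum\E|n_j|^2\lesssim I+\sum\mu_j^4v_j^2+\frac k{1+\theta^2}=o(I^2).
\end{equation}
Hence $\xi/J\toP1$ and $\theta\Im\xi/J\toP0$. By \eqref{eq:exact}, $\bT-\beta=\{1+o_{\mathrm p}(1)\}U/J$.

Let $\sigma_j^2=\Var[U_j]$ and $\sigma^2=\sum\sigma_j^2$. Lemma \ref{lem:score} and Assumption \ref{as:dom} give
\begin{equation}\label{eq:lyap}
\frac{\sum\E U_j^4}{\sigma^4}\lesssim\frac{\max_j\sigma_j^2}{\sigma^2}\lesssim\frac1k+\sum_{r=1}^2\frac{\max_jv_j^r\mu_j^2}{\sum_jv_j^r\mu_j^2}\to0 .
\end{equation}
Lyapunov's theorem gives $U/\sigma\toD\cN(0,1)$.

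The order of $\VT=\sigma^2/J^2$ follows from Lemma \ref{lem:score}. It is $O(1/I+k/(\ell I)^2)$, which tends to zero because $1+\ell|\beta|\lesssim\ell$. The last claim of the theorem follows from $I\ge k\kappa_\lambda/\ell^2$. \qed

\subsection{Proof of Theorem \ref{thm:var}}

We have $(1-i\ell\bT)^2=e^{-2i(\chi+\omega)}/\cos^2(\chi+\omega)$ and $\cos(\chi+\omega)=\cos\chi\,(\cos\omega-\theta\sin\omega)$. Inserting these into \eqref{eq:complex} gives
\[
\frac{\Psi_j(\bT)}{|\zeta|}=\frac{\cos2\omega}{|\xi|(\cos\omega-\theta\sin\omega)^2}\Big(U_j-U\,\frac{\Re\xi_j}{\Re\xi}\Big).
\]
The sum of squares of the left side is $\hVT$.

By the preceding proof, $(1+|\theta|)\omega\toP0$, so the prefactor is $\{1+o_{\mathrm p}(1)\}/J$. By \eqref{eq:lyap} and Chebyshev's inequality, $\sum U_j^2/\sigma^2\toP1$. By \eqref{eq:nsmall},
\[
\E\sum|\xi_j|^2\lesssim\sum\mu_j^4v_j^2+\sum\E|n_j|^2=o(I^2).
\]
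Since $U=O_{\mathrm p}(\sigma)$, the vector $(U\Re\xi_j/\Re\xi)_j$ has Euclidean norm $o_{\mathrm p}(\sigma)$. The triangle inequality completes the proof. \qed

\subsection{Proof of Corollary \ref{cor:oracle}}

Let $M=k\kappa_\lambda$. Since $v_j\ge1$ when $|\mu_j|\ge\lambda$, we have $\sum v_j^r\mu_j^2\ge M-k\lambda^2\sim M$. So \eqref{eq:dom} implies Assumption \ref{as:dom}, and \eqref{eq:strength} holds.

Choose $K\to\infty$ with $K^2(1+\lambda)^2=o(\kappa_\lambda)$. The SNPs with $|\mu_j|\le K(1+\lambda)$ contribute $o(M)$ to $J$, to $\sigma^2$, and to both sums in $\V_*$.

For the remaining SNPs, the probability that $|u|>L+1$ tends to one uniformly, both before and after selection. On that event $A_0=1$ and $e_1=x-\mu$. Fourth moments are bounded, so $\E A_0$, $\E A_0^2$ and $\E e_1^2$ tend to one uniformly. By \eqref{eq:U}, $U_j$ differs from $\tau\mu(A_0\epsilon-\beta\tau e_1)$ by a term of $L^2$ norm $O(\ell)=o(|\mu|)$. Hence $\sigma_j^2\sim\tau_j^2\mu_j^2(1+\beta^2\tau_j^2)$ uniformly, and $\VT\sim\V_*$.

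For RIVW, Lemmas 1--3 of \cite{MWW} show that the standardized Rao--Blackwellized statistics
\[
G_1=\widehat\gamma_{j,\mathtt{RB}}/\sigma_{X_j},\qquad G_2=(\widehat\gamma_{j,\mathtt{RB}}^2-\widehat\sigma^2_{X_j,\mathtt{RB}})/\sigma_{X_j}^2
\]
are conditionally unbiased for $\mu$ and $\mu^2$. By definition, $\V_{\mathtt{RIVW}}$ is the sum of the variances of $\tau G_1\epsilon-\beta\tau^2(G_2-\mu G_1)$, divided by $(\sum\tau_j^2\mu_j^2)^2$.

Differentiating the two unbiasedness identities in the family $f_\mu$ gives $\operatorname{Cov}(G_2-\mu G_1,x)=\mu$. Also $\Var[x]\le1/\pi_j$, where $\pi_j$ is the unconditional probability that SNP $j$ is selected. By Cauchy--Schwarz, the $j$th variance is at least $\tau_j^2\mu_j^2(1+\beta^2\tau_j^2\pi_j)$. Since $\pi_j\to1$ uniformly over $|\mu_j|>K(1+\lambda)$, the claim follows. \qed

\subsection{Proof of Theorem \ref{thm:rate}}

Here $1+\theta^2\asymp\ell^2$. By \eqref{eq:n}, \eqref{eq:key} and Lemma \ref{lem:score},
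\[
\E|n|^2+\E U^2\lesssim I+k/\ell^2\le r_\lambda^2I^2 .
\]
By \eqref{eq:complex}, $|\theta\Im\xi|\le2|U|/|\beta|$. The denominator in \eqref{eq:exact} is therefore $2\widetilde J+o_{\mathrm p}(I)$.

If $\sum\mu_j^2A_{0j}\le\delta I$, then the SNPs with $A_{0j}\le2\delta v_j$ account for at least half of $I=\sum v_j\mu_j^2$. By Markov's inequality and Lemma \ref{lem:mom}(ii), this has probability $O(\sqrt\delta)$. Hence $I/\widetilde J=O_{\mathrm p}(1)$, and \eqref{eq:exact} gives $\bT-\beta=O_{\mathrm p}(|U|/I)=O_{\mathrm p}(r_\lambda)$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Each construction sets $\mu_j=0$ outside $S$, so the unselected SNPs have the same law under both hypotheses. The hypotheses have causal effects $\beta_0$ and $\beta_0/(1+\delta)$ with $\delta\le1$. These differ by at least $|\beta_0|\delta/2$. If the Kullback--Leibler divergence is at most $1/8$, Pinsker's inequality bounds the total variation distance by $1/4$. Every estimator then errs by at least $|\beta_0|\delta/4$, with probability at least $3/8$, under one of the hypotheses.

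\medskip\noindent\emph{Part (i).}
The $y_j$ have the same law at the two points. Take $c\le1/2$. Then
\[
\delta|\mu_j|\le\tfrac12v_j^{-1/2}\le\tfrac12\{1+(\lambda-|\mu_j|)_+\},
\]
so $v\le4v_j$ on the segment from $\mu_j$ to $(1+\delta)\mu_j$. The divergence between two members of the family $f_\mu$ is at most half their squared distance times the supremum of $\Lambda''$ between them. By \eqref{eq:fisher}, the total divergence is at most $C\delta^2I$. This is at most $1/8$ when $c$ is small.

\medskip\noindent\emph{Part (ii).}
Write $\varepsilon_1$ and $\varepsilon_2$ for the two terms of $\varepsilon(k,\kappa,\beta_0)$. It suffices to prove the bound for each separately.

For $\varepsilon_1$, let $a_0=\max\{1,\sqrt\kappa\}\le\bar\mu$. Give $\lceil k\kappa/a_0^2\rceil\le k$ SNPs the effect $a_0$, and the rest the effect zero. By \eqref{eq:low}, $I\lesssim(k\kappa+1)/\ell^2$. Both points of part (i) lie in $\Theta(\kappa)$, and $\min\{1,I^{-1/2}\}\gtrsim\min\{1,\varepsilon_1\}$.

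For $\varepsilon_2$, let
\[
a=\max\big\{1,\min\{\ell/8,\,1/|\beta_0|\}\big\}.
\]
Then $a\lesssim\ell$, $4a\le\bar\mu$, $|\beta_0|a\le B$ and $\varepsilon_2\asymp a\ell/(\kappa\sqrt k)$. If $\kappa>a^2/4$, then $\varepsilon_2\lesssim\varepsilon_1$. If $k\kappa<32a^2$, then $\varepsilon_1\gtrsim1$. In both cases the bound for $\varepsilon_1$ suffices. We may therefore assume that $\pi=2\kappa/a^2$ satisfies $\pi\le1/2$ and $k\pi\ge64$.

Let $N_j$, $j\in S$, be independent Bernoulli$(\pi)$ variables. We compare two priors on the parameters of the conditional experiment:
\[
\beta=\beta_0,\quad\mu_j=aN_j\qquad\text{and}\qquad\beta=\frac{\beta_0}{1+\delta},\quad\mu_j=(1+\delta)aN_j .
\]
By Chebyshev's inequality, $\sum N_j\ge k\pi/2$ with probability at least $15/16$. So each prior gives $\Theta(\kappa)$ at least that mass.

Under the second prior, SNP $j$ has marginal density
\[
(1-\pi)f_0\,\phi(y)+\pi f_{(1+\delta)a}\,\phi(y-\beta_0\tau_ja).
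\]
The first prior corresponds to $\delta=0$. The $\chi^2$ divergence between these two densities is at most
\[
2\pi^2e^{(\beta_0\tau_ja)^2}\int\frac{(f_{(1+\delta)a}-f_a)^2}{f_0}\ \lesssim\ \pi^2\delta^2a^2\sup_{a\le t\le2a}\int\frac{(\partial_tf_t)^2}{f_0},
\]
where we used Minkowski's inequality. The exponential family form gives
\[
\int\frac{(\partial_tf_t)^2}{f_0}=e^{\Lambda(2t)-2\Lambda(t)}\Big[\Lambda''(2t)+\{\Lambda'(2t)-\Lambda'(t)\}^2\Big].
\]
By \eqref{eq:fisher} and \eqref{eq:low}, $\Lambda''\lesssim\ell^{-2}$ on $[1,4a]$. The bracket is therefore $O(\ell^{-2}+a^2\ell^{-4})=O(\ell^{-2})$. Similarly,
\[
\Lambda(2t)-2\Lambda(t)=\int_0^{2t}\min\{r,2t-r\}\,\Lambda''(r)\,dr\lesssim1+a^2/\ell^2\lesssim1 .
\]
The Kullback--Leibler divergence is bounded by the $\chi^2$ divergence and is additive over SNPs. The divergence between the two mixtures is thus at most
\[
Ck\pi^2\delta^2a^2/\ell^2\asymp\delta^2/\varepsilon_2^2 .
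\]
Take $\delta=c\min\{1,\varepsilon_2\}$ with $c$ small. Under one of the priors, the average error probability is then at least $3/8$. Removing the prior mass outside $\Theta(\kappa)$ leaves at least $3/8-1/16>1/4$. \qed

\subsection{Proof of Corollary \ref{cor:sharp}}

Enlarge $B$ so that $|\beta_0|\ge2/B$. On $\Theta(\kappa)$,
\[
r_\lambda\le\frac{\ell}{\sqrt{k\kappa}}+\frac{\ell}{\kappa\sqrt k}\asymp\varepsilon(k,\kappa,\beta_0).
\]
Theorem \ref{thm:rate} holds along every sequence of parameters, so it gives sufficiency and the upper bound uniformly over $\Theta(\kappa)$.

If $\kappa>\bar\mu^2$, then $\varepsilon\lesssim k^{-1/2}$. Hence, along any subsequence on which $\varepsilon$ is bounded away from zero, we eventually have $\kappa\le\bar\mu^2$. Theorem \ref{thm:lower}(ii) then rules out uniform consistency. It also supplies the matching lower bound on the rate. \qed

\subsection{Proof of Theorem \ref{thm:pleio}}

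Let $\beta_j=\beta-\rho/\tau_j$, which is bounded. Then $y_j-\rho x_j=\beta_j\tau_j\mu_j+\epsilon_j$, and
\[
W_j:=Q_j^\rho-\beta Q_j^{xx}=\tau_jA_{1j}\epsilon_j-\beta_j\tau_j^2(\mu_je_{1j}+e_{2j}).
\]
The two terms are centered and orthogonal. Lemma \ref{lem:mom}(i) and the triangle inequality give
\[
\|A_1\|_2\asymp\|A_1\|_4\asymp|\mu|v+\sqrt v,\qquad\|\mu e_1+e_2\|_2\asymp\|\mu e_1+e_2\|_4\asymp1+|\mu|\sqrt v .
\]
Hence $\|W_j\|_3\lesssim\|W_j\|_2$ and $v_j^2\mu_j^2\lesssim\E W_j^2\lesssim1+v_j\mu_j^2$.

Let $\sigma_W^2=\sum\E W_j^2$. The second hypothesis implies $\sum\E|W_j|^3=o(\sigma_W^3)$. Lyapunov's theorem gives $\sum W_j/\sigma_W\toD\cN(0,1)$. The von Bahr--Esseen inequality with exponent $3/2$ gives $\sum W_j^2/\sigma_W^2\toP1$.

The two hypotheses also imply
\[
\sum\E(Q_j^{xx})^2\lesssim\sum\mu_j^4v_j^2+I+k=o(I^2).
\]
Thus $Q^{xx}/J\toP1$ and $\sum(Q_j^{xx}/Q^{xx})^2\toP0$. Now $\check\beta-\beta=\sum W_j/Q^{xx}$, which tends to zero in probability because $\sigma_W^2\lesssim k+I=o(I^2)$. The residuals in $\check\V$ are $W_j-(\sum_iW_i)\,Q_j^{xx}/Q^{xx}$, so $J^2\check\V/\sigma_W^2\toP1$. Slutsky's lemma completes the proof. \qed

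\end{document}
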